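\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Explore}{\textnormal{\textsc{Explore}}}
\newcommand{\Review}{\textnormal{\textsc{Review}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Past Selves Suffice:\\ Last-Iterate Convergence of Self-Play by Opponent Selection Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play systems counter cycling by training the learner against its own earlier checkpoints. Zhong, Zhou and Peng (2020) gave a convergence theory for adversarial opponent selection, but it assumes that an agent whom no candidate opponent can exploit is already near equilibrium. We show that no such assumption is needed, and that the learner's own past supplies enough opponents. The reason is a dichotomy. In a $d$-dimensional convex-concave game, naive self-play either reaches an $\eps$-equilibrium or loses to its earlier iterates by an average margin of $\tilde\Omega(\eps^2/d)$. This leads to a selection rule under which plain projected stochastic gradient ends at an $\eps$-equilibrium within $\tilde O(d^2/\eps^4)$ updates, and converges almost surely to a Nash equilibrium as the accuracy is refined. It uses no optimism, regularization, averaging, population or smoothness. One stored checkpoint suffices for a polynomial bound. The total step length of the rule is linear in $d$ up to a logarithm, which is necessary for all rules that select past opponents whom the learner does not beat. Finally, we go beyond convexity: with exact $Q$-values and a constant learning rate, the rule gives linear last-iterate convergence in every finite-horizon zero-sum stochastic game.
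\end{abstract}

\noindent\textbf{Keywords:} self-play, opponent selection, last-iterate convergence, zero-sum stochastic game

\section{Introduction}

A self-play system has two parts: a learner that improves a policy against a given opponent, and a rule that supplies the opponent. In several of the best-known systems the learner is a standard single-agent algorithm, and the game-theoretic work is left to the rule. The opponent has been the best agent so far \cite{silver}, a random earlier agent \cite{bansal}, or a mixture of the latest agent and earlier agents that the learner finds difficult \cite{berner,vinyals}.

The theory of last-iterate convergence has mostly gone the other way. It keeps the latest agent as the opponent and changes the learner, by adding extrapolation or regularization. This leaves open whether the practical division of labor is sound. \emph{Can the choice of opponent alone make an ordinary gradient learner converge to a Nash equilibrium?}

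Zhong, Zhou and Peng \cite{zhong} approached this question through the perturbation method for saddle points \cite{kallio}. They train each agent against its hardest opponent in a candidate set, which they take to be a concurrently trained population. Their theorems assume that an equilibrium relative to the candidates is an equilibrium of the whole game (their Assumptions B.2 and B.4). As they note, this is a strong assumption. It can be met by an $\eps$-cover of the strategy space, which is exponentially large, and it is not established for the population.

We answer the question with the most restricted source of opponents, the learner's own past. This source looks unpromising at first. Extragradient methods work because the opponent is slightly \emph{ahead} of the learner. A checkpoint is behind, and a recent one typically loses to the learner, so it does not qualify as an adversarial opponent. We prove that in finite dimension this cannot last. Unless self-play settles down, some older checkpoints must beat the current agent by a definite margin. Training against such a checkpoint moves the learner closer to every equilibrium.

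Our results are as follows. Thm.~\ref{thm:forget} is the dichotomy just described, and it takes the place of the assumption on candidates. Thm.~\ref{thm:main} turns it into polynomial bounds for stochastic gradient self-play in all Lipschitz convex-concave games, with a full archive or with one checkpoint. Thm.~\ref{thm:as} gives almost sure convergence of the entire sequence of iterates. Thm.~\ref{thm:markov} gives linear convergence in finite-horizon stochastic games, whose payoff is not convex-concave in the policies. Thm.~\ref{thm:lower} shows that the factor $d$ is a real cost of looking backward. To our knowledge, these are the first last-iterate guarantees for these classes of games in which both players take the same plain gradient step and all opponents are the learner's own iterates.

\section{Related Work}

The closest work is \cite{zhong}, together with \cite{kallio}. We take from them the observation that a gradient step against an opponent who beats the learner reduces the distance to every saddle point. Our contribution is to prove that such opponents can be found in the history. Archives of past opponents go back at least to the hall of fame in coevolution \cite{rosin}, and sampling schemes for them are compared empirically in \cite{hernandez}. Population methods with guarantees rely on best-response oracles and return a mixture \cite{lanctot}. Other approaches use a dedicated exploiter or a faster-learning opponent \cite{lockhart,dfg,jin}.

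Last-iterate convergence is known for many modified learners. Examples are extragradient \cite{korpelevich}, its regularized stochastic variants \cite{zheng}, and methods that pull the policy toward a snapshot or a running average \cite{perolat,savci}. In the last group the stored policy is an anchor inside the update, whereas here it is only an opponent. Shugart and Altschuler \cite{shugart} keep the gradient update for unconstrained smooth problems, using asymmetric and sometimes negative learning rates. Alternating the two players' updates is not enough \cite{nan}. Stale gradients have been studied as an obstacle, to be tolerated or offset by extra prediction \cite{adibi,fujimoto}. In our method, selected stale opponents are the cause of convergence. For stochastic games, last-iterate rates have been obtained with optimism \cite{wei}, and linear rates with optimism combined with regularization \cite{cen} or with a homotopy scheme \cite{song}.

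Our proofs draw on several older ideas. Alternating between objective steps and steps on a violated constraint is Polyak's switching scheme \cite{polyak}. Cuts collected from earlier iterates are used in bundle and projection methods for variational inequalities \cite{lnn,burachik}, which project explicitly onto their intersection. Lemma~\ref{lem:count} is an $\ell_1$ relative of the elliptical potential and eluder dimension arguments \cite{abbasi,russo,liu}, and we give a direct proof. Restarting under a polyhedral error bound to obtain a linear rate is as in \cite{gilpin}.

\section{Method}\label{sec:method}

Player 1 chooses $x\in X$ to minimize $f(x,y)$, and Player 2 chooses $y\in Y$ to maximize it. An \emph{agent} is a pair $z=(x,y)\in Z=X\times Y\subset\bR^d$. When $z$ plays both sides against an opponent $o=(u,v)$, it loses by the margin
\[
G(z,o)=f(x,v)-f(u,y)=-G(o,z).
\]
Its exploitability is $\Gap(z)=\max_{o\in Z}G(z,o)$. The Nash equilibria (saddle points) are the agents $z^*$ with $G(z^*,o)\le0$ for all $o$. We write $t_+=\max\{t,0\}$.

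The learner has a single operation. A \emph{step against $o_k$} is
\begin{equation}\label{eq:step}
z_{k+1}=\Pi_Z(z_k-\eta\hat g_k),
\end{equation}
where $\Pi_Z$ is the Euclidean projection and $\hat g_k$ estimates $g(z_k,o_k)$, with $g(z,o)=(\nabla_xf(x,v),-\nabla_yf(u,y))$. Naive self-play is the choice $o_k=z_k$. We always take $1/\eta$ to be an integer. We call $k\eta$ the \emph{training time} of $k$ steps.

A small concurrent population does not in general supply the opponents one needs. Take the unconstrained game $f(x,y)=x^\top y$ on $\bR^m\times\bR^m$ and $n\le(m+1)/2$ agents $(x^{(i)},y^{(i)})$. Some unit vector $e$ is orthogonal to all the initial differences $x^{(i)}-x^{(1)}$ and $y^{(i)}-y^{(1)}$, so all agents share the same $(e^\top x,e^\top y)$. Whichever current members they select as opponents, an exact gradient step rotates this common vector and stretches it by $\sqrt{1+\eta^2}$. So for almost every initialization, no agent converges to the equilibrium at the origin.

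We instead use one learner and two subroutines, with a radius $\eps$ and a margin $\gamma$.
\begin{itemize}
\item \Explore. Let $p$ be the current agent. Take naive self-play steps, and return as soon as the agent is at distance more than $\eps$ from $p$. If this has not happened after $1/\eta$ steps, \emph{halt} the whole algorithm and output the current agent.
\item $\Review(C)$. For the current agent $z$, form an estimate $\hat G(z,o)$ for each $o\in C$. If all estimates are at most $2\gamma$, return. Otherwise take one step against the $o$ with the largest estimate, and repeat.
\end{itemize}
\Review{} is adversarial selection as in \cite{zhong}. The difference is in what happens when no candidate wins. The algorithm analyzed there stops, and this is where it needs the assumption on candidates. Alg.~\ref{alg:archive} goes back to self-play, which either certifies the agent or produces new candidates. Alg.~\ref{alg:one} replaces the archive by one random checkpoint.

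\begin{algorithm}[h]
\While{not halted}{
\Explore\;
$\Review(C)$, where $C$ is the set of all iterates so far\;
}
\caption{Self-play with an archive.}\label{alg:archive}
\end{algorithm}

\begin{algorithm}[h]
\While{not halted}{
Begin an epoch, and number its steps $0,1,2,\dots$\;
Draw $I\in\{0,\dots,J\}$ and $K\in\{0,\dots,J/\eta-1\}$ uniformly and independently\;
Call \Explore{} $I$ times. If step $K$ is taken, save the agent $o$ from which it starts\;
If an agent $o$ was saved, call $\Review(\{o\})$ and then discard $o$\;
}
\caption{Self-play with one checkpoint.}\label{alg:one}
\end{algorithm}

Throughout, $\eps,\delta\in(0,\frac12]$, and $J$ is the least positive integer with
\begin{equation}\label{eq:J}
J\log(1+\eps^2/200)>(d+1)\log(1+J).
\end{equation}
Thus $200/\eps^2\le J=O(d\eps^{-2}\log(d/\eps))$. The margin is $\gamma=1/J$.

\section{Convergence Analysis}

We state the results here and prove them in Appendix~\ref{app}. Up to rescaling, the first assumption asks only for the compactness, convexity and bounded unbiased estimates used in \cite{zhong}.

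\begin{assumption}\label{as:cc}
$Z$ is compact and convex with diameter at most $1$, and $f$ is convex-concave. For any $z,o\in Z$ we can draw a fresh gradient sample $\hat g$ with $\norm{\hat g}\le1$, whose mean $g(z,o)$ is a subgradient of $G(\cdot,o)$ at $z$. We can also draw a fresh payoff sample in $[-1,1]$ with mean $G(z,o)$.
\end{assumption}

Given a training time $T$, put $N=T/\eta$ and $\Lambda=\log(16N^2/\delta)$. We say that $\eta$ is \emph{admissible for $T$} if
\[
\tau:=\eta T\Lambda\le 1/36 .
\]
This holds for some $\eta=\Theta(1/(T\log(T/\delta)))$, and then $N=O(T^2\log(T/\delta))$. Each step uses one gradient sample. Each estimate $\hat G$ averages $\lceil2\Lambda/\gamma^2\rceil$ payoff samples.

\begin{theorem}[Self-play converges or forgets]\label{thm:forget}
Under A\ref{as:cc}, let $\eta$ be admissible for $T=J$. Call \Explore{} $J$ times in a row, and let the $i$th call begin at $z_{s_i}$. With probability at least $1-\delta$, either some call halts at an agent with $\Gap\le4\eps$, or all calls return and
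\[
\frac1J\sum_{i=1}^J\frac{\eta}{J}\sum_{k<s_i}G(z_{s_i},z_k)_+>\frac{23}{J}.
\]
\end{theorem}

Each inner sum has at most $J/\eta$ terms. So in the second case the later agents lose to a random predecessor by $\tilde\Omega(\eps^2/d)$ on average, counting wins as zero.

\begin{theorem}[Convergence with past opponents]\label{thm:main}
Under A\ref{as:cc}, consider either
\begin{enumerate}
\item[(a)] Alg.~\ref{alg:archive} with $T=3J$, or
\item[(b)] Alg.~\ref{alg:one} with $T=(M+2)J$, where $M=\lceil6J^2\log(2/\delta)\rceil$.
\end{enumerate}
Let $\eta$ be admissible for $T$. From any initial agent, with probability at least $1-\delta$, the algorithm halts within $N=T/\eta$ steps, and its last iterate has $\Gap\le4\eps$. One can thus take $N=\tilde O(d^2/\eps^4)$ in (a) and $N=\tilde O(d^6/\eps^{12})$ in (b).
\end{theorem}

\begin{theorem}[Almost sure convergence]\label{thm:as}
Under A\ref{as:cc}, run either algorithm repeatedly, each time from the last iterate of the previous run. In run $i=1,2,\dots$, take $\eps=\delta=2^{-i}$ and $T$ as in Thm.~\ref{thm:main}, choose $\eta$ so that $\tau\le4^{-i}/36$, and end the run when it halts or reaches $N$ steps. Then the sequence of all iterates converges almost surely to a Nash equilibrium.
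\end{theorem}

We now turn to stochastic games with a time limit. These are the model for reinforcement learning in \cite{zhong}, but lie outside the convex-concave analysis there.

\begin{assumption}\label{as:sg}
The game has a finite state set $S=S_1\cup\dots\cup S_H$, split into layers by time. Play moves from $S_h$ to $S_{h+1}$ and ends after layer $H$. Each player has $A$ actions in each state. Rewards are scaled so that the total reward from any state onward lies in $[-1/A,1/A]$. Policies are tabular, so $z_s=(x_s,y_s)$ is a pair of distributions and $d=2A|S|$.
\end{assumption}

Let $Q^{x,y}_s\in\bR^{A\times A}$ be the action-value matrix of $(x,y)$ at $s$, and let $Q^*_s$ be the minimax one. Let $Z_s^*$ and $\Gap_s$ be the equilibrium set and the exploitability of the matrix game $Q_s^*$. Then $Z^*=\prod_sZ_s^*$ is the set of Markov perfect equilibria. We write $|\cdot|$ for the Euclidean norm and $\dist_2$ for the Euclidean distance. Each $\Gap_s$ is a maximum of finitely many linear functions on a polytope. Hoffman's bound \cite{hoffman} therefore gives a $\kappa\ge1$ with
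\begin{equation}\label{eq:kappa}
\dist_2(z_s,Z_s^*)\le\kappa\Gap_s(z_s)\qquad\text{for all }s\text{ and }z_s .
\end{equation}
The learner is projected $Q$-descent \cite{xiao}, the Euclidean form of policy mirror descent. It takes the step \eqref{eq:step} in the exact direction
\begin{equation}\label{eq:q}
g(z,o)_s=\big(Q_s^{x,v}v_s,\;-(Q_s^{u,y})^\top u_s\big).
\end{equation}
Opponents are still whole past policies. Only the tests that select them change. For $i=0,1,2,\dots$, \emph{stage $i$} runs Alg.~\ref{alg:archive} from the current agent, with a new archive, until it halts. It measures distances and margins by
\[
\ip{z}{z'}_i=\frac{4^{i}}{4|S|}\sum_{h=1}^H\theta^{2(H-h)}\sum_{s\in S_h}z_s^\top z'_s,
\qquad \hat G(z,o)=\ip{g(z,o)}{z-o}_i .
\]
So a checkpoint is scored by a weighted sum of per-state advantages, in which later states count for more.

\begin{theorem}[Linear convergence in stochastic games]\label{thm:markov}
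Under A\ref{as:sg}, fix $\eps\le1/(20\kappa)$, $\eta=1/(100J)$ and $\theta=\eta/(8\sqrt d)$. From any initial agent, each stage takes at most $N=300J^2$ steps, and for every $k\ge0$,
\[
\dist_2(z_k,Z^*)\le4\sqrt{|S|}\;\theta^{1-H}\,2^{-\lfloor k/N\rfloor}.
\]
With $\eps=1/(20\kappa)$, all iterates after the first $O\big(d^2\kappa^4\log^2(d\kappa)\,(H\log(d\kappa)+\log\frac1\rho)\big)$ are within $\rho$ of a Markov perfect equilibrium.
\end{theorem}

The last theorem concerns the dependence on $d$. Call a selection rule \emph{historical and adversarial} if it always picks $o_k\in\{x_0,\dots,x_k\}\times\{y_0,\dots,y_k\}$ with $G(z_k,o_k)\ge0$. The rule may know the game. With exact evaluation, this class contains naive self-play and Algs.~\ref{alg:archive} and \ref{alg:one}. It also contains the rule of \cite{zhong} for any candidate sets that are drawn from the history and include the current agent.

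\begin{theorem}[The dimension factor is necessary]\label{thm:lower}
Let $d\ge4$ and $\eps\le1/540$, and fix $\eta\le1$. For each of the following statements there are a quadratic game satisfying A\ref{as:cc} with noiseless samples, and an initial agent, for which it holds.
\begin{enumerate}
\item[(a)] Under every historical and adversarial rule, $\Gap(z_k)\ge\eps$ whenever $k\eta\le d/(1000\eps)$.
\item[(b)] If $\eta\le\eps$, naive self-play has $\Gap(z_k)\ge\eps$ for all $k$, while $\lim_{k}\frac1k\sum_{j<k}|G(z_k,z_j)|=O(\eps^2/d)$.
\end{enumerate}
\end{theorem}

\textbf{Discussion.} At any small fixed accuracy, Thm.~\ref{thm:main}(a) and Thm.~\ref{thm:lower}(a) show that the optimal training time in this class, with a constant learning rate, is $\tilde\Theta(d)$. Part (b) shows that $\eps^2/d$ is the right scale for the margin. The results also bear on tournaments among checkpoints as a measure of progress. A run in which every agent beats all its predecessors must come near an equilibrium within training time $\tilde O(d)$, but it can stay exploitable for time $\Omega(d)$.

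The bounds have limits. They depend on the dimension, unlike those of methods that change the learner. Thm.~\ref{thm:main} bounds a stopping time, as the analysis in \cite{zhong} does, and only Thm.~\ref{thm:markov} gives a rate at every step. The number $N$ counts policy updates. Including evaluation games, our bound for either algorithm is $\tilde O(d^6/\eps^{12})$ samples. Thm.~\ref{thm:markov} needs exact $Q$-values and an upper bound on $\kappa$. None of the results covers neural network policies.

\section{Conclusion}

Opponent selection alone can make a plain gradient learner converge in zero-sum games, and the learner's own checkpoints are enough. This holds in convex-concave games with sampled gradients and in finite-horizon stochastic games with exact evaluation. It remains open where the optimal training time lies between $d/\eps$ and $\tilde O(d/\eps^2)$, whether training against weaker checkpoints can avoid the factor $d$, and whether softmax policies admit polynomial bounds.

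\appendix
\section{Proofs}\label{app}

Each call of \Explore{} that returns defines an affine function that is noticeably nonzero at the call's starting point. If that starting point loses to no earlier opponent, a regret bound forces the earlier functions to nearly vanish there. In dimension $d$, this triangular pattern can last for only $\tilde O(d/\eps^2)$ calls.

\subsection{Proof of Theorem~\ref{thm:forget}}

We first prove the counting statement, and then the estimates for a sampled trajectory.

\begin{lemma}[Counting affine functions]\label{lem:count}
Let $p_1,\dots,p_J\in\bR^d$ and $B>0$, and let $L_1,\dots,L_J$ be affine functions with $|L_j(p_i)|\le B$ for all $i,j$. Put $V_i=B+\sum_{j<i}|L_j(p_i)|$. Then
\[
\sum_{i=1}^J\log\Big(1+\frac{|L_i(p_i)|}{V_i}\Big)\le(d+1)\log(1+J).
\]
In particular, if $|L_i(p_i)|\ge\eps^2/4$ for all $i$, then $\frac1J\sum_iV_i>50$.
\end{lemma}

\begin{proof}
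Work in the vector space of restrictions of affine functions to $\{p_1,\dots,p_J\}$, which has dimension at most $d+1$. Define convex bodies in it by
\[
K_0=\{L:\max_i|L(p_i)|\le B\},\qquad K_i=K_{i-1}+\{tL_i:|t|\le1\}.
\]
Each $L_i$ lies in $K_0$, so $K_J\subseteq(1+J)K_0$ and $\vol K_J\le(1+J)^{d+1}\vol K_0$.

Every $L\in K_{i-1}$ has $|L(p_i)|\le V_i$. Suppose $L_i(p_i)\ne0$, and consider a line $t\mapsto L+tL_i$ that meets $K_{i-1}$. It does so in a $t$-interval of length at most $2V_i/|L_i(p_i)|$, and it meets $K_i$ in an interval that is longer by $2$. By Fubini's theorem,
\[
\vol K_i\ge\big(1+|L_i(p_i)|/V_i\big)\vol K_{i-1}.
\]
This is trivial if $L_i(p_i)=0$. Multiplying over $i$ gives the first claim.

The function $V\mapsto\log(1+\eps^2/(4V))$ is convex and decreasing. If the mean of the $V_i$ were at most $50$, Jensen's inequality would make the sum in the statement at least $J\log(1+\eps^2/200)$, contradicting \eqref{eq:J}.
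\end{proof}

Under A\ref{as:cc}, $G$ is $1$-Lipschitz in each argument, $|G|\le1$, and a saddle point exists. For step $k$ let $g_k=g(z_k,o_k)$, and define the affine function
\[
\ell_k(w)=\eta\ip{g_k}{z_k-w}.
\]
For $w\in Z$ we have $|\ell_k(w)|\le\eta$ and, by convexity,
\begin{equation}\label{eq:conv}
\ell_k(w)\ge\eta\big(G(z_k,o_k)-G(w,o_k)\big).
\end{equation}

\begin{lemma}[Trajectory estimates]\label{lem:traj}
Under A\ref{as:cc}, let $\eta$ be admissible for an integer $T\ge J$. Consider the first $N$ steps (or all steps, if there are fewer) of Alg.~\ref{alg:archive}, of Alg.~\ref{alg:one}, or of the run in Thm.~\ref{thm:forget}. There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold.
\begin{enumerate}
\item[(i)] Every estimate $\hat G$ made at some $z_k$ with $k<N$ is within $\gamma$ of its mean. Hence $G(z_k,o_k)>\gamma$ at \Review{} steps, and $G(z_k,o_k)\ge0$ at all steps.
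\item[(ii)] For all $a<b$ and all $w\in Z$,
\[
\sum_{k=a}^{b-1}\ell_k(w)\le\tfrac12\norm{z_a-w}^2-\tfrac12\norm{z_b-w}^2+7\sqrt\tau<2 .
\]
\item[(iii)] We have $\eta\sum_kG(z_k,o_k)<2$, so \Review{} takes training time less than $2J$ in total. For all $b$ and all $w\in Z$,
\[
\sum_{k<b}|\ell_k(w)|\le2+2\eta\sum_{k<b}G(w,o_k)_+ .
\]
\item[(iv)] Let a call of \Explore{} run from $z_a$ to $z_b$, and put $L=\sum_{k=a}^{b-1}\ell_k$. Then $|L|\le1$ on $Z$. If the call returns, $L(z_a)\le-\eps^2/4$. If it halts, $\Gap(z_b)\le4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following inequality \cite[Thm.~3.5]{pinelis}: a sum of $n$ martingale differences in a Euclidean space, each of norm at most $c$, has norm at least $t$ with probability at most $2\exp(-t^2/(2nc^2))$.

Put $\xi_k=g_k-\hat g_k$, with $\xi_k=0$ after the run ends. These are martingale differences of norm at most $2$. Let $\mathcal E$ be the event that the estimates in (i) are accurate and that, for all $0\le a<b\le N$ and $\rho\in\{\eps,1\}$,
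\[
\Big\|\sum_{k=a}^{b-1}\xi_k\Big\|\le3\sqrt{(b-a)\Lambda},\qquad
\Big|\sum_{k=a}^{b-1}\ip{\xi_k}{z_k-z_a}\mathbf 1\{\norm{z_k-z_a}\le\rho\}\Big|\le3\rho\sqrt{(b-a)\Lambda}.
\]
There are at most $3N^2$ such inequalities and at most $N^2$ estimates. Each fails with probability at most $2e^{-\Lambda}$, by the inequality above or by Hoeffding's. The total is at most $8N^2e^{-\Lambda}=\delta/2$. This gives (i).

Nonexpansiveness of the projection gives $\eta\ip{\hat g_k}{z_k-w}\le\frac12\norm{z_k-w}^2-\frac12\norm{z_{k+1}-w}^2+\frac12\eta^2$. Summing over $a\le k<b$,
\begin{equation}\label{eq:regret}
\sum_k\ell_k(w)\le\tfrac12\norm{z_a-w}^2-\tfrac12\norm{z_b-w}^2+\tfrac12(b-a)\eta^2
+\eta\sum_k\ip{\xi_k}{z_k-z_a}+\eta\Big\langle\sum_k\xi_k,z_a-w\Big\rangle .
\end{equation}
On $\mathcal E$ the last three terms total at most $\tau/2+6\sqrt\tau\le7\sqrt\tau\le7/6$. This gives (ii).

The first part of (iii) follows from (i), (ii) and \eqref{eq:conv} with $w$ a saddle point. For the second part, (i) and \eqref{eq:conv} give $(-\ell_k(w))_+\le\eta G(w,o_k)_+$. Now use $|t|=t+2(-t)_+$ and (ii).

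In (iv), $b-a\le1/\eta$, so $|L|\le1$. Also $\sqrt{\eta\Lambda}\le(36J)^{-1/2}\le\eps/80$, and $\norm{z_k-z_a}\le\eps$ for $a\le k<b$. If the call returns, then $\norm{z_b-z_a}>\eps$, and \eqref{eq:regret} at $w=z_a$ gives
\[
L(z_a)\le-\eps^2/2+\eta/2+3\eps\sqrt{\eta\Lambda}\le-\eps^2/4 .
\]
If it halts, then $b-a=1/\eta$ and $\norm{z_b-z_a}\le\eps$. For every $w\in Z$, \eqref{eq:regret} gives $L(w)\le\eps+\eta/2+6\sqrt{\eta\Lambda}\le2\eps$. On the other hand, \eqref{eq:conv} with $o_k=z_k$ gives $L(w)\ge\eta\sum_kG(z_k,w)\ge G(z_b,w)-2\eps$. Hence $\Gap(z_b)\le4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Work on $\mathcal E$. If a call halts, apply (iv). Otherwise let $p_i=z_{s_i}$, and let $L_i$ be the sum of the $\ell_k$ over the $i$th call. By (iv), Lemma~\ref{lem:count} applies with $B=1$, so the mean of the $V_i$ exceeds $50$. By (iii), $V_i\le3+2\eta\sum_{k<s_i}G(p_i,z_k)_+$. Hence $\eta\sum_{k<s_i}G(p_i,z_k)_+$ has mean greater than $23$ over $i$.
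\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On $\mathcal E$, any halt within $N$ steps gives $\Gap\le4\eps$. It remains to show that the algorithm halts.

\begin{proof}[Proof of (a)]
Suppose that $\mathcal E$ holds and that $N=3J/\eta$ steps are taken without halting. By (iii), \Explore{} takes training time more than $J$. Each call takes time at most $1$, so at least $J$ calls return. Let the $i$th begin at $p_i=z_{s_i}$, and let $L_i$ be its sum of $\ell_k$.

For $i\ge2$, a call of \Review{} has just returned at $p_i$, and its candidate set contains every $o_k$ with $k<s_i$. By (i), $G(p_i,o_k)\le3\gamma$ for all these $k$. By (iii), for every $i\le J$,
\[
V_i=1+\sum_{j<i}|L_j(p_i)|\le3+6\gamma T=21 .
\]
Together with (iv), this contradicts Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of (b)]
We attach a score $Y_e\in[0,23]$ to epoch $e$. It is $23$ if the algorithm halts in that epoch or never reaches it. Otherwise it is the value of $G(z,o)_+$ when \Review{} is called, or $0$ if no checkpoint was saved.

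\textbf{Scores are large on average.} Condition on the past at the start of an epoch. Generate $J$ consecutive calls of \Explore{} from the current agent, stopping at a halt, independently of $(I,K)$. The epoch executes a prefix of this run. Since $\eta$ is also admissible for $J$, the run satisfies one of the alternatives of Thm.~\ref{thm:forget} with probability at least $1/2$. In the first alternative, $I=J$ gives $Y_e=23$. In the second, $I=i-1$ and $K=k<s_i$ give $Y_e=G(z_{s_i},z_k)_+$. In both, the mean of $Y_e$ over $(I,K)$ is at least $23/(J+1)$. As $J\ge200$, we get $\mathbb E[Y_e\mid\text{past}]\ge11/J$. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_{e=1}^MY_e\le\frac{4M}J\Big)\le\exp\Big(-\frac{2(7M/J)^2}{23^2M}\Big)\le\frac\delta2 .
\end{equation}

\textbf{Scores are small unless the algorithm halts.} Suppose that $\mathcal E$ holds and that $N=(M+2)J/\eta$ steps are taken without halting. Then \Explore{} takes time more than $MJ$, and at most $J$ per epoch. So the first $M$ epochs are completed.

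In epoch $e$, \Review{} continues at least as long as $G(z,o)>3\gamma$, and each step changes $G(z,o)$ by at most $\eta$. If $Y_e>3\gamma$, its steps therefore contribute at least $\int_{3\gamma}^{Y_e}t\,dt$ to $\eta\sum_kG(z_k,o_k)$. In all cases the contribution is at least $(Y_e^2-9\gamma^2)/2$. By (iii) and $M\ge J^2$,
\[
\sum_{e=1}^MY_e^2\le4+9M/J^2\le16M/J^2 .
\]
Cauchy--Schwarz gives $\sum_{e\le M}Y_e\le4M/J$. By \eqref{eq:azuma} and $\Pr(\mathcal E)\ge1-\delta/2$, the total failure probability is at most $\delta$.
\end{proof}

\begin{remark}
Alg.~\ref{alg:archive} makes at most $N^2=\tilde O(J^4)$ estimates. Outside the failure event, the argument above shows that Alg.~\ref{alg:one} halts within $M$ epochs, so it makes at most $M+2J/\eta=\tilde O(J^4)$ estimates. Each costs $\tilde O(J^2)$ samples, which gives the total quoted in the Discussion.
\end{remark}

\begin{remark}
The dimension enters only through Lemma~\ref{lem:count}, where it suffices to use affine functions with slope in the span of the vectors $g(z,o)$. So $d$ may be replaced by the dimension of this span in Thms.~\ref{thm:forget}--\ref{thm:as}. In a matrix game this is at most twice the rank of the payoff matrix.
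\end{remark}

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
The proof of Thm.~\ref{thm:main} shows that, with probability at least $1-2^{-i}$, run $i$ satisfies $\mathcal E$ and ends with $\Gap\le4\cdot2^{-i}$. By the Borel--Cantelli lemma, almost surely this holds for all $i$ beyond some $i_0$. By compactness, the final iterates of the runs have a limit point $z^*$. It is a saddle point because $\Gap$ is continuous.

In these runs $\ell_k(z^*)\ge0$, by (i) and \eqref{eq:conv}. Part (ii) holds for all $w$ at once, so it applies to the random point $z^*$. If $z_a$ is the final iterate of a run $i\ge i_0$, then for every $b>a$,
\[
\norm{z_b-z^*}^2\le\norm{z_a-z^*}^2+14\sum_{j>i}2^{-j}/6 .
\]
The right side tends to $0$ along a subsequence of runs. Hence $z_b\to z^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}

In the norm of a stage, the stochastic game is a small perturbation of the direct sum of the matrix games $Q_s^*$. We repeat the counting argument for that sum. Gradients are not uniformly bounded in these norms, so the affine functions need a correction term.

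\begin{proof}
Fix a stage, number its steps from $0$, and write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for its inner product and norm. Thus $\norm{z}^2=\sum_h\lambda_h^2\sum_{s\in S_h}|z_s|^2$, where $\lambda_h=\theta\lambda_{h+1}$. Since $Z$ is a product over states, $\Pi_Z$ is also the projection in this norm. We prove the following claim.

\emph{Suppose $\norm{z_0-z^*}\le1$ for some $z^*\in Z^*$. Then the stage halts within $N=3J/\eta$ steps, its iterates stay in $\mathcal B=\{z\in Z:\norm{z-z^*}\le2\}$, and its last iterate is within $1/2$ of $Z^*$.}

The claim implies the theorem. Indeed, $Z$ has diameter at most $1$ in stage $0$, and the norm doubles between stages, so the hypothesis holds in every stage. After $k$ steps in total the stage index $i$ is at least $\lfloor k/N\rfloor$, and the smallest weight in stage $i$ is $\lambda_1=2^i\theta^{H-1}/(2\sqrt{|S|})$.

\textbf{Comparison with a bilinear game.} Define a linear map by $(Fz)_s=(Q_s^*y_s,-Q_s^{*\top}x_s)$. The entries of $Q_s^*$ are at most $1/A$ in absolute value, so its operator norm is at most $1$. Hence $F$ is skew-adjoint with norm at most $1$. In this proof, set
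\[
G(z,o)=\ip{Fo}{z}=\ip{Fo}{z-o},\qquad\psi(z)=G(z,z^*).
\]
This $G$ is the weighted sum of the margins in the games $Q_s^*$. It is antisymmetric, and $\psi\ge0$ on $Z$.

Let $z=(x,y)$ and $o=(u,v)$ lie in $\mathcal B$. Write $V^{x,v}$ and $V^*$ for the value of $(x,v)$ and the minimax value. Telescoping along a trajectory from a state $s$ gives
\[
V^{x,v}(s)-V^*(s)=\mathbb E^{x,v}\sum_{s'\text{ visited}}\big(x_{s'}^\top Q^*_{s'}v_{s'}-x_{s'}^{*\top}Q^*_{s'}y^*_{s'}\big).
\]
The term for $s'\in S_{h'}$ is at most $|x_{s'}-x^*_{s'}|+|v_{s'}-y^*_{s'}|\le4/\lambda_{h'}$ in absolute value. For $s\in S_h$, each entry of $Q_s^{x,v}-Q_s^*$ is an average of $V^{x,v}-V^*$ over $S_{h+1}$, and is zero if $h=H$. It is therefore at most $\sum_{h'>h}4/\lambda_{h'}\le8\theta/\lambda_h$ in absolute value. The same holds for $Q_s^{u,y}$. By \eqref{eq:q},
\begin{equation}\label{eq:pert}
\norm{g(z,o)-Fo}\le8\theta\sqrt d=\eta,\qquad|\hat G(z,o)-G(z,o)|\le4\eta\le\gamma .
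\end{equation}

\textbf{One step.} Define
\[
W_k(w)=\tfrac12\norm{z_k-w}^2+\eta\psi(z_k),\qquad\ell_k(w)=W_k(w)-W_{k+1}(w).
\]
Then $\ell_k$ is affine in $w$. Let $g_k=g(z_k,o_k)$ and $\Delta=z_{k+1}-z_k$. For $w\in Z$, the optimality condition of the projection gives
\[
\tfrac12\norm{z_k-w}^2-\tfrac12\norm{z_{k+1}-w}^2\ge\eta\ip{g_k}{z_{k+1}-w}+\tfrac12\norm\Delta^2 .
\]
Since $\psi(z_{k+1})-\psi(z_k)=\ip{Fz^*}{\Delta}$, it follows that
\begin{align*}
\ell_k(w)&\ge\eta\ip{g_k}{z_k-w}+\eta\ip{g_k-Fz^*}{\Delta}+\tfrac12\norm\Delta^2\\
&\ge\eta\ip{g_k}{z_k-w}-\tfrac12\eta^2\norm{g_k-Fz^*}^2 .
\end{align*}
If $z_k,o_k,w\in\mathcal B$, then \eqref{eq:pert} gives $\norm{g_k-Fz^*}\le3$ and
\begin{equation}\label{eq:conv2}
\ell_k(w)\ge\eta\big(G(z_k,o_k)-G(w,o_k)\big)-9\eta^2 .
\end{equation}

\textbf{The iterates stay in $\mathcal B$.} Suppose $z_0,\dots,z_{b-1}\in\mathcal B$, where $1\le b\le N$. The opponents of the first $b$ steps are among these points. By \eqref{eq:pert}, $G(z_k,o_k)>\gamma$ at \Review{} steps, while $G(z_k,o_k)=0$ at the other steps. Sum \eqref{eq:conv2} at $w=z^*$ over $k<b$. The first step has $o_0=z_0$, so its term $\eta\psi(o_0)$ cancels the term $\eta\psi(z_0)$ in $W_0(z^*)$. As $9N\eta^2=0.27$, we obtain
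\begin{equation}\label{eq:budget}
\tfrac12\norm{z_b-z^*}^2+\eta\psi(z_b)+\eta\sum_{k=1}^{b-1}\big(G(z_k,o_k)+\psi(o_k)\big)\le1 .
\end{equation}
All terms are nonnegative, so $z_b\in\mathcal B$. By induction, \eqref{eq:budget} holds throughout the first $N$ steps of the stage. In particular, $0\le W_b(w)\le9$ for $b\ge1$ and $w\in\mathcal B$.

\textbf{The stage halts.} Suppose it takes $N$ steps without halting. By \eqref{eq:budget}, \Review{} takes time at most $J$, so at least $2J-1$ calls of \Explore{} return. Discard the first call, and every call whose starting point $p$ has $\eta\psi(p)>\eps^2/4$. The starting point of a call is the opponent in its first step. So by \eqref{eq:budget}, at most $1+4/\eps^2\le J-1$ calls are discarded.

Keep $J$ of the remaining calls, in order. Let the $i$th run from $p_i=z_{s_i}$ to $z_{t_i}$, and put $L_i=\sum_{k=s_i}^{t_i-1}\ell_k=W_{s_i}-W_{t_i}$. Then $|L_i|\le9$ on $\mathcal B$, and
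\[
L_i(p_i)\le\eta\psi(p_i)-\tfrac12\norm{z_{t_i}-p_i}^2\le-\eps^2/4 .
\]
Since \Review{} has just returned at $p_i$, we have $G(p_i,o_k)\le3\gamma$ for all $k<s_i$. By \eqref{eq:conv2}, $\ell_k(p_i)\ge-3\gamma\eta-9\eta^2$ for these $k$. Also $\sum_{k=1}^{s_i-1}\ell_k(p_i)\le W_1(p_i)\le9$. Hence
\[
9+\sum_{j<i}|L_j(p_i)|\le9+\sum_{k=1}^{s_i-1}|\ell_k(p_i)|\le18+2N(3\gamma\eta+9\eta^2)<37 .
\]
This contradicts Lemma~\ref{lem:count} with $B=9$.

\textbf{The distance is halved.} Let the halting call run from $z_a$ to $z_b$, so that $b-a=1/\eta$, and put $\bar z=\eta\sum_{k=a}^{b-1}z_{k+1}$. All its iterates are within $\eps$ of $z_a$. By \eqref{eq:pert}, the vectors $e_k=g_k-Fz_{k+1}$ have $\norm{e_k}\le\eta+2\eps\le3\eps$.

Fix a state $s$ and a pair of distributions $w$. The set of such pairs has Euclidean diameter at most $2$. In the game $Q_s^*$, the margin by which $z_{k+1,s}$ loses to $w$ is $(Fz_{k+1})_s^\top(z_{k+1,s}-w)$. By the projection inequality at $s$, this is at most
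\[
\frac{|z_{k,s}-w|^2-|z_{k+1,s}-w|^2}{2\eta}+2|e_{k,s}| .
\]
The margin is linear in $z_{k+1,s}$. Averaging over $k$ and maximizing over $w$ gives
\[
\Gap_s(\bar z_s)\le2|z_{b,s}-z_{a,s}|+2\eta\sum_{k=a}^{b-1}|e_{k,s}| .
\]
Apply \eqref{eq:kappa} and take the weighted $\ell_2$ norm over states. This shows that $\bar z$ is within $\kappa(2\eps+6\eps)$ of $Z^*$. Since $\norm{z_b-\bar z}\le2\eps$, the last iterate is within $10\kappa\eps\le1/2$ of $Z^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a game in which self-play rotates many planes at different speeds. The amplitudes come from the Jackson kernel, and make each agent beat all its predecessors for a long time.

\begin{proof}
Let $q=\lfloor(d+4)/8\rfloor$ and $n=2q-1$. Then $4n\le d\le11q\le11n$.

\textbf{A positive sine polynomial.} Let $D(\phi)=\sum_{j=0}^{q-1}e^{\mathrm ij\phi}$. The Fourier coefficients of $|D|^2$ are $t_l=(q-|l|)_+$, and those of $|D|^4$ are $\mu=t*t$. As a convolution of symmetric unimodal sequences, $\mu$ is symmetric and unimodal. It vanishes for $|l|\ge n$. Hence
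\[
P(\phi):=\sin\phi\,\big(1+|D(\phi)|^4\big)=\sum_{l=1}^nc_l\sin l\phi,\qquad c_l=\mu_{l-1}-\mu_{l+1}+\mathbf 1\{l=1\}\ge0,
\]
and $P>0$ on $(0,\pi)$. We have $\sum_lc_l\ge\mu_0=\sum_lt_l^2\ge2q^3/3$. The second difference of $\mu$ at $l$ is $t_{l+q}-2t_l+t_{l-q}$, which is at most $2q$ in absolute value. So $\mu_{l-1}-\mu_{l+1}$, which is zero at $l=0$, changes by at most $4q$ when $l$ increases by one. Thus $c_l\le5ql$.

\textbf{The game.} Fix $\sigma,r\in(0,1]$. Let $X=Y$ be the ball of radius $1/3$ in $\mathbb C^n\cong\bR^{2n}$, and embed $Z$ in $\bR^d$. For $1\le l\le n$ put $\omega_l=l\eta\sigma/n$, $\alpha_l=(1-\cos\omega_l)/\eta$ and $\beta_l=(\sin\omega_l)/\eta$. Then $0\le\alpha_l\le\eta/2$ and $\sigma l/(2n)\le\beta_l\le1$. With superscripts for coordinates, define
\[
f(x,y)=\sum_{l=1}^n\Big(\beta_l\operatorname{Im}(\overline{x^l}\,y^l)+\frac{\alpha_l}2\big(|x^l|^2-|y^l|^2\big)\Big).
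\]
This function is convex-concave and antisymmetric, and $\nabla_{x^l}f=\alpha_lx^l-\mathrm i\beta_ly^l$. Each player's gradient has norm at most $1/2$, so A\ref{as:cc} holds.

Start from $x_0=y_0$ with $|x_0^l|^2=\lambda c_l/\beta_l$, where $\lambda>0$ is chosen so that $\norm{x_0}=r/3$. Then $r^2/9\le10\lambda qn^2/\sigma\le40\lambda q^3/\sigma$, and so
\begin{equation}\label{eq:energy}
\frac{r^2}9\ge\sum_l\beta_l|x_0^l|^2=\lambda\sum_lc_l\ge\frac{2\lambda q^3}3\ge\frac{\sigma r^2}{540}.
\end{equation}
A naive self-play step multiplies coordinate $l$ of both players by $1-\eta\alpha_l+\mathrm i\eta\beta_l=e^{\mathrm i\omega_l}$, and the projection does nothing. Along naive self-play, therefore, $y_k=x_k$ and
\begin{equation}\label{eq:cross}
f(x_k,x_j)=-\lambda P\big((k-j)\eta\sigma/n\big),\qquad\Gap(z_k)=2\max_{y\in Y}f(x_k,y).
\end{equation}

\textbf{Part (a).} Take $r=1$ and $\sigma=270\eps$. If $k\eta\le d/(1000\eps)$, then $k\eta\sigma/n\le2.97<\pi$. Suppose the first $k$ steps were naive self-play steps. By \eqref{eq:cross}, $f(x_k,x_j)<0$ for all $j<k$. So for $i,j\le k$, the margin $G(z_k,(x_i,y_j))=f(x_k,x_j)+f(x_k,x_i)$ is negative unless $i=j=k$. The rule must again pick $o_k=z_k$. By induction it coincides with naive self-play on this whole range. Taking $y=\mathrm ix_k$ in \eqref{eq:cross} and using \eqref{eq:energy} gives $\Gap(z_k)\ge\sigma/270=\eps$.

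\textbf{Part (b).} Take $\sigma=1$ and $r=540\eps$. The choice $y=\mathrm ix_k/r$ gives $\Gap(z_k)\ge r/270-\eta/18\ge\eps$ for all $k$. Since $|\sin\phi|\,|D(\phi)|\le2$ and $|D|\le q$, we have $|P|\le1+2q|D|^2$. So the mean of $|P|$ over the circle is at most $3q^2$. The number $\eta/n$ is rational, so its multiples are equidistributed modulo $2\pi$. By \eqref{eq:energy}, $\lambda\le r^2/(6q^3)$. Finally $G(z_k,z_j)=2f(x_k,x_j)$, and hence
\[
\lim_{k\to\infty}\frac1k\sum_{j<k}|G(z_k,z_j)|\le6\lambda q^2\le r^2/q=O(\eps^2/d).\qedhere
\]
\end{proof}

\end{document}
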